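# Monotone function estimation in partially linear models with proportionally many covariates

Claude

*Autonomous unpublished manuscript*

Zhang and Wang (2018) proved that a rearranged kernel estimator of the monotone component of a partially linear model is asymptotically normal when the number $p$ of linear covariates is fixed. We obtain its limit distribution when $p$ may be a fixed fraction, less than one, of the sample size $n$, with no sparsity or other restriction on the coefficients. The result holds at interior points where the function has positive slope. The errors are identically distributed, independent of the covariates, and have finite variance. The covariates satisfy a variance bound for quadratic forms, a smallest-eigenvalue condition and a growth condition on their conditional mean. The asymptotic bias is the same as for fixed $p$. The variance changes in two ways: the effective sample size is reduced by the local leverage, and the smoothing kernel is replaced by an explicit new kernel. We give confidence intervals that account for both effects under undersmoothing. For normal errors we show that the loss in effective sample size is unavoidable.

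**AMS 2000 subject classifications:** Primary 62G05; secondary 62G20.

**Keywords and phrases:** Asymptotic normality, Equivalent kernel, Leverage, Many covariates, Monotone function, Partially linear models.

## 1. INTRODUCTION

Gene expression studies record many variables on few subjects. The rat eye data analyzed by Zhang and Wang [20] contain more than 31,000 probes for 120 animals. Those authors estimated a monotone relation between two genes while adjusting linearly for two further probes. One may well want to adjust for thirty or sixty probes instead. The number of covariates is then comparable to the sample size, and the accuracy of the fitted curve has to be reconsidered.

The model is
$$Y=X^T\beta+g(T)+\epsilon,\tag{1}$$
where $X\in\mathbb R^p$, $T\in[0,1]$ and $g$ is nondecreasing. The procedure of [20] first estimates $\beta$ and $g$ by Speckman's kernel method [17], with bandwidth $h_r$. It then applies the smoothed rearrangement of Dette, Neumeyer and Pilz [10], with a second bandwidth $h_d$. The main result of [20], Theorem 3.2, states that for fixed $p$ the estimator has the same normal limit as if $\beta$ were known. The proof rests on the $\sqrt n$-consistency of $\hat\beta$. When $p$ is proportional to $n$, $\hat\beta$ is in general not even consistent in Euclidean norm.

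Rearranged estimators have been studied mostly without a linear part. Birke and Dette [4] relaxed the smoothness of the regression function, and Anevski and Fougères [1] obtained nonstandard limits under weak and long-range dependence. Dette and Wu [11] treated critical points of the trend, and Luo and Wu [14] developed simultaneous inference. Dette, Kroll and Volgushev [9] recently considered flat targets.

For partially linear models of growing dimension, the theory in [13, 18] requires $p$ to be of smaller order than $n$, and the theory in [15, 19] requires sparsity. The closest work in the proportional regime is that of Cattaneo, Jansson and Newey [7]. There the many regressors are series terms, and the target is a coefficient of fixed dimension. Extra Gaussian noise in this regime is also known from linear M-estimation [12]. We are not aware of a limit distribution for the kernel estimator of $g$, rearranged or not, when $p/n$ has a positive limit.

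This paper provides one, for the estimator of [20] without modification. Under the assumptions of Appendix A.1, the limit at a point $t$ with $g'(t)>0$ depends on the covariates through a single number $\gamma\ge0$. If the conditional covariance of $X$ is constant, then $\gamma=\lim p/(n-p)$. The estimator behaves like one computed with known $\beta$ from $n/(1+\gamma)$ observations, but with a different first kernel. If $\phi_r$ is the Fourier transform of the original kernel, that of the new kernel is
$$\frac{\phi_r}{1+\gamma(1-\phi_r)^2}.\tag{2}$$
In particular, the formula of [20] remains valid for all $p=o(n)$. For proportional $p$ it can be far off. In an example of Section 4 with $p/n\to1/2$, the nominal 95% interval based on it has limiting coverage below 71%.

Section 2 describes the estimator, and Section 3 states the results. Section 4 gives examples, and Section 5 is a discussion. The assumptions and proofs are in Appendix A.

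## 2. ESTIMATION PROCEDURE

### 2.1 Estimation method

Let $(X_i,T_i,Y_i)$, $i=1,\dots,n$, be a random sample from (1). The dimension $p$, the vector $\beta$ and the conditional law of $X$ given $T$ may depend on $n$. Write $\mathbf X$ for the $n\times p$ covariate matrix, and $\mathbf Y,\mathbf T,\mathbf g,\boldsymbol\epsilon$ for the vectors with entries $Y_i,T_i,g(T_i),\epsilon_i$.

Let $K_r$ and $K_d$ be kernels with Fourier transforms $\phi_r$ and $\phi_d$. Put $h=h_r$, $K_h=h^{-1}K_r(\cdot/h)$, and
$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x-T_i),\qquad w_x=\Big(\frac{K_h(x-T_i)}{n\hat f(x)}\Big)_{i\le n}.$$
Let $W$ be the matrix with rows $w_{T_i}^T$. A tilde on a data vector or matrix denotes multiplication by $I-W$, as in $\tilde{\mathbf X}=(I-W)\mathbf X$. The unconstrained estimators are
$$\hat\beta=(\tilde{\mathbf X}^T\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^T\tilde{\mathbf Y},\qquad \hat g(x)=w_x^T(\mathbf Y-\mathbf X\hat\beta),\qquad \hat\sigma^2=n^{-1}\|\tilde{\mathbf Y}-\tilde{\mathbf X}\hat\beta\|^2 .$$

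Let $V$ have density $K_d$, and let $\psi(z)=\Pr(h_dV\le z)$. For a bounded function $\varphi$ and a fixed $t\in(0,1)$, define
$$\Psi_\varphi(y)=\int_0^1\psi\{y-\varphi(x)\}\,dx,\qquad Q(\varphi)=\inf\{y:\Psi_\varphi(y)\ge t\}.$$
With $x_N=\lceil Nx\rceil/N$, the monotone estimator of [20] and its noiseless version are
$$\hat g_I(t)=Q\{x\mapsto\hat g(x_N)\},\qquad g_N(t)=Q\{x\mapsto g(x_N)\}.$$
The functional $Q$ preserves order and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm. Also, $Q(\varphi)\le y$ if and only if $\Psi_\varphi(y)\ge t$.

### 2.2 Bandwidths

Put $\ell=h_r+h_d$. The bandwidths are nonrandom, with $h_r>0$, $h_d\ge0$ and
$$nh_r^5=O(1),\qquad nh_d^7\to0,\qquad nh_r^2\ell\to\infty,\qquad h_r/\ell\to\alpha\in[0,1].\tag{3}$$
The conditions in either case of [20, Theorem 3.2] imply (3). If $nh_r^3\to\infty$, then (3) places no lower bound on $h_d$. It then admits plain sorting ($h_d=0$). It also admits the choice $h_d=h_r^3$, which is used in the computations of [20] but is not covered by their theorem.

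## 3. PROPERTIES

Let $f$ be the density of $T$, and let $\sigma^2=E\epsilon^2$. Define
$$\eta(x)=E(X\mid T=x),\quad \Sigma(x)=\mathrm{Cov}(X\mid T=x),\quad U_i=X_i-\eta(T_i),\quad S=\sum_{i=1}^nU_iU_i^T.$$
The number $\gamma$ is the limit near $t$ of
$$\gamma_n(x)=\mathrm{tr}\{\Sigma(x)S^{-1}\}.$$
We will see that $\kappa=\gamma/(1+\gamma)$ is the limiting leverage of the observations near $t$. Assumptions 1–6 are listed in Appendix A.1.

The first result concerns local averages of the partial residuals. For a function $k$ on $\mathbb R$, let $[k]$ be the vector with entries $k\{(T_i-t)/\ell\}/\{n\ell f(t)\}$. For $w\in\mathbb R^n$, let
$$\xi(w)=w^T(\mathbf Y-\mathbf X\hat\beta-\mathbf g).$$

**Lemma 1.** *Let Assumptions 1–6 hold. If $k$ is Lipschitz with compact support and has Fourier transform $\phi_k$, then*
$$\sqrt{n\ell}\;\xi([k])\xrightarrow{d}\mathcal N\Big(0,\ \frac{(1+\gamma)\sigma^2}{2\pi f(t)}\int\frac{|\phi_k(\omega)|^2\,d\omega}{[1+\gamma\{1-\phi_r(\alpha\omega)\}^2]^2}\Big).$$

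The main result follows. It uses the bias term
$$\mathcal D(x)=\frac{h_r^2}2\Big\{g''(x)+\frac{2g'(x)f'(x)}{f(x)}\Big\}\int u^2K_r(u)\,du .$$

**Theorem 3.1.** *Under Assumptions 1–6,*
$$\sqrt{n(h_r+h_d)}\,\{\hat g_I(t)-g_N(t)-\mathcal D(t)\}\xrightarrow{d}\mathcal N(0,\Theta_\gamma(t)),$$
*where*
$$\Theta_\gamma(t)=\frac{(1+\gamma)\sigma^2}{2\pi f(t)}\int\left[\frac{\phi_r(\alpha\omega)\,\phi_d\{(1-\alpha)\omega/g'(t)\}}{1+\gamma\{1-\phi_r(\alpha\omega)\}^2}\right]^2d\omega .$$

For $\gamma=0$, Parseval's identity turns $\Theta_0(t)$ into the two variance formulas of [20], after the change of normalization. If $h_r=o(h_d)$, then $\Theta_\gamma(t)=(1+\gamma)\sigma^2g'(t)\int K_d^2/f(t)$. If $h_d=o(h_r)$, then $\Theta_\gamma(t)=\sigma^2\mathcal V(\gamma)/f(t)$, where
$$\mathcal V(\gamma)=\frac{1+\gamma}{2\pi}\int\frac{\phi_r^2}{\{1+\gamma(1-\phi_r)^2\}^2}.$$
Since $\{1-\phi_r(\omega)\}^2=O(\omega^4)$, the kernel defined by (2) has the same second moment as $K_r$. This is consistent with the unchanged bias.

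The new quantities can be estimated. Let $\tilde P$ be the orthogonal projection onto the column space of $\tilde{\mathbf X}$, and put
$$\hat\kappa=\sum_{i=1}^n(w_t)_i\tilde P_{ii},\qquad \hat\gamma=\frac{\hat\kappa}{1-\hat\kappa},\qquad \check\sigma^2=\frac{n\hat\sigma^2}{n-p}.$$

**Theorem 3.2.** *Under Assumptions 1–6, $\hat\gamma\to\gamma$ and $\check\sigma^2\to\sigma^2$ in probability. If also $h_d=o(h_r)$ and $nh_r^5\to0$, then for every $z>0$ the interval*
$$\hat g_I(t)\pm z\,\check\sigma\,\{\mathcal V(\hat\gamma)/(nh_r\hat f(t))\}^{1/2}\tag{4}$$
*contains $g(t)$ with probability tending to $2\Phi(z)-1$.*

The reduction of the sample size by the factor $1+\gamma$ belongs to the problem and not to this estimator.

**Theorem 3.3.** *Let Assumptions 1–6 hold with normal errors. Let $\varphi$ be continuously differentiable with compact support. Put $g^{(n)}=g+(n\ell)^{-1/2}\varphi\{(\cdot-t)/\ell\}$, which is nondecreasing for large $n$. Then every sequence of tests of $g$ against $g^{(n)}$ satisfies*
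$$\liminf_n\Big\{\sup_\beta\Pr\nolimits_{\beta,g}(\text{reject})+\sup_\beta\Pr\nolimits_{\beta,g^{(n)}}(\text{accept})\Big\}\ge2\Phi\left(-\frac12\sqrt{\frac{f(t)\int\varphi^2}{(1+\gamma)\sigma^2}}\right).$$

The right side is the limiting error of the best test based on $n/(1+\gamma)$ observations with $\beta$ known.

## 4. EXAMPLES AND APPLICATIONS

### 4.1 Covariate models

**I. Sublinear dimension.** Suppose that $p=o(n)$. Under Assumption 4, $\sup_x\gamma_n(x)=O_p(p/n)$, so Assumption 6 holds with $\gamma=0$. The limit found in [20] is thus valid throughout this range.

For fixed $p$, Assumption 4 holds if $X$ has bounded conditional fourth moments and $E\Sigma(T)$ is positive definite. This is one more moment of $X$ than in [20], while we need only two moments of $\epsilon$. Our regularity conditions on $f$ and on the kernels are also stated more explicitly than theirs.

**II. Proportional dimension.** Suppose that $p/n\to\varrho\in(0,1)$ and
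$$X=\eta(T)+\varsigma(T)Z .$$
Here $\varsigma$ is a fixed positive continuous function, and $Z$ is independent of $T$. The coordinates of $Z$ are independent copies of a fixed variable with mean zero, variance one and finite fourth moment. The estimator is invariant under nonsingular linear transformations of $X$, so correlated coordinates are covered as well.

The moment bounds in Assumption 4 follow by direct expansion. The Bai–Yin theorem [2] states that the smallest eigenvalue of $n^{-1}\sum Z_iZ_i^T$ tends to $(1-\sqrt\varrho)^2$. This gives the eigenvalue condition.

Here $\gamma_n(x)=\varsigma^2(x)\,\mathrm{tr}\,S^{-1}$. The hat matrix of the $U_i$ has trace $p$, so Lemma A.2, which does not use Assumption 6, gives
$$\frac1n\sum_i\frac{\gamma_n(T_i)}{1+\gamma_n(T_i)}=\frac pn+o_p(1).$$
Assumption 6 therefore holds with $\gamma=\varsigma^2(t)\chi$, where $\chi$ is the unique positive solution of
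$$E\,\frac{\varsigma^2(T)\chi}{1+\varsigma^2(T)\chi}=\varrho .$$
The loss is thus largest where the covariates are most variable. For constant $\varsigma$ we get $\gamma=\varrho/(1-\varrho)$.

**III. The growth condition on $\eta$.** Assumption 5 requires $\ell\|\eta\|^2\to0$, and this order cannot be raised. In Example II take $\varsigma\equiv1$, normal errors and a constant mean $\eta\equiv\mu$. Changing $\mu$ from zero leaves $\hat\beta$ unchanged and shifts $\hat g_I(t)$ by $-\mu^T(\hat\beta-\beta)$.

Given the design, this shift is normal. By the Gauss–Markov and Cauchy–Schwarz inequalities, its variance is at least
$$\sigma^2\mu^TS^{-1}\mu\ge\sigma^2\|\mu\|^4/\mu^TS\mu=\{\sigma^2+o_p(1)\}\|\mu\|^2/n.$$
So the rate $\sqrt{n\ell}$ fails if $\ell\|\mu\|^2\to\infty$.

### 4.2 Coverage of the fixed-dimension interval

Consider Example II with constant $\varsigma$, under the conditions for (4). The interval suggested by the fixed-$p$ theory uses $\hat\sigma^2\mathcal V(0)$ in place of $\check\sigma^2\mathcal V(\hat\gamma)$. By Theorem 3.2, $\hat\sigma^2\to\sigma^2/(1+\gamma)$. Jensen's inequality shows that the ratio of the true variance to the assumed one tends to
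$$\frac{(1+\gamma)\mathcal V(\gamma)}{\mathcal V(0)}\ge\Big(\frac{1+\gamma}{1+\nu\gamma}\Big)^2,\qquad \nu=\frac{\int\phi_r^2(1-\phi_r)^2}{\int\phi_r^2}=1-\frac{2k_3-k_4}{k_2}.$$
Here $k_j$ is the value at zero of the $j$-fold convolution of $K_r$.

If $K_r$ is unimodal, its convolution powers are symmetric and unimodal. Hence $k_4\le k_3$ and $\nu<1$. The fixed-dimension interval then undercovers for every $\varrho>0$, so the range $p=o(n)$ in Example I cannot be enlarged.

For the Epanechnikov kernel, $(k_2,k_3,k_4)=(3/5,\,1269/2560,\,167/385)$ and $\nu<0.071$. At $\varrho=1/2$ the variance ratio exceeds $3.48$. A nominal 95% interval then has limiting coverage below 71%.

## 5. DISCUSSION

The monotone estimator keeps its rate and its bias when a fixed fraction of the degrees of freedom is spent on the linear part. A degrees-of-freedom correction alone does not in general give its variance. The same smoother is used to estimate $\beta$ and $g$, and the interaction of these two steps produces the kernel (2).

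The results are pointwise. They assume positive slope, homoscedastic errors and nonrandom bandwidths, and the assumptions keep $p/n$ away from one. We have not treated $p/n\to1$ or cross-validated bandwidths, and we have not studied the finite-sample accuracy of (4).

## APPENDIX A

### A.1 Assumptions

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption 1** *The laws of $T$ and $\epsilon$ do not depend on $n$. The error is independent of $(X,T)$, with mean zero and variance $\sigma^2\in(0,\infty)$. The density $f$ is positive on $[0,1]$ and has a Lipschitz derivative.*

**Assumption 2** *The function $g$ is fixed and nondecreasing, $g''$ is Lipschitz, $t\in(0,1)$ and $g'(t)>0$.*

**Assumption 3** *$K_r$ and $K_d$ are symmetric probability densities that are Lipschitz on $\mathbb R$ and vanish outside $[-1,1]$. Condition (3) holds, and $n=O(N)$.*

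**Assumption 4** *We have $p<n$. There are constants $c_0,C_0>0$ such that, for all $x$ and all symmetric matrices $D$,*
$$\|\Sigma(x)\|\le C_0,\qquad \mathrm{Var}(U_1^TDU_1\mid T_1=x)\le C_0\|D\|_F^2,\qquad \Pr\{\lambda_{\min}(S)\ge c_0n\}\to1 .$$

**Assumption 5** *The norms $\|\eta(x)\|$ and $\|\eta'(x)\|$, and the Lipschitz constant of $\eta'$, are at most $L_n$, where $L_n\ge1$ and $L_n^2\ell\to0$.*

**Assumption 6** *There is a constant $\gamma\ge0$ such that $\sup_{|x-t|\le\delta_n}|\gamma_n(x)-\gamma|\to0$ in probability for every sequence $\delta_n\to0$.*

A condition on quadratic forms, used in place of independence of the coordinates, goes back to Bai and Zhou [3]. Oliveira [16] gives fourth-moment conditions for the eigenvalue bound when $p/n$ is small.

### A.2 Auxiliary lemmas

The letters $c,C$ denote positive constants that do not depend on $n$. The symbols $O$ and $o$ denote nonrandom bounds, uniform in the other variables. Put
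$$s_n=(nh)^{-1/2},\quad v_n=(n\ell)^{-1/2},\quad m_n=1+\sqrt{nh^3},\quad r_n=n^{-9/20}.$$
By (3), $n\ell^7\to0$ and $hn^{3/7}\to\infty$. Also
$$s_n=o(\ell),\qquad h^2=O(s_n),\qquad r_n=o(h),\qquad r_nm_n=o(\sqrt h).\tag{5}$$
Let $\mathbf U$ and $\mathbf M$ have rows $U_i^T$ and $\eta(T_i)^T$, so that $\mathbf X=\mathbf U+\mathbf M$. Define
$$A=(I-W)^T(I-W),\qquad B=I-A=W+W^T-W^TW,\qquad b=A\mathbf g .$$

**Lemma A.1.** *The following hold on $\mathbf T$-measurable events $\mathcal T_n$ whose probability tends to one.*

*(a) An interval of length $\delta\ge h$ contains at most $Cn\delta$ of the $T_i$. The map $x\mapsto w_x$ is Lipschitz, with $\|w_x\|\le Cs_n$ and $\|\partial_xw_x\|\le Cs_n/h$. The entries of $W$ and $B$ are $O(1/(nh))$ and vanish if $|T_i-T_j|>2h$. Hence $W$ and $B$ have bounded operator norms, rows of norm $O(s_n)$, and Frobenius norms $O(h^{-1/2})$.*

*(b) We have $w_x^T\mathbf g=g(x)+O(h)$ on $[0,1]$, and $w_x^T\mathbf g=g(x)+\mathcal D(x)+o(n^{-1/2})$ on $[h,1-h]$. Moreover $\|\tilde{\mathbf g}\|+\|b\|\le Cm_n$ and $\|\tilde{\mathbf M}\|\le CL_nm_n$. If $T_i\in[2h,1-2h]$, then $b_i=o(n^{-1/2})$.*

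*(c) Let $\varphi$ be a fixed Lipschitz function with compact support, and let $\mathsf K\varphi(u)=\int K_r(z)\varphi(u-\alpha z)\,dz$. Then $\|[\varphi]\|^2/v_n^2\to\int\varphi^2/f(t)$. Both $W[\varphi]$ and $W^T[\varphi]$ are within $o(v_n)$ of $[\mathsf K\varphi]$.*

*Proof.* Let $F_n$ and $F$ be the empirical and true distribution functions of $T$. By Donsker's theorem and $\sqrt nh\to\infty$, we may choose $\mathcal T_n$ with two properties. First, $\|F_n-F\|_\infty=o(h)$. Second, the increments of $F_n-F$ over intervals of length at most $2h$ are $o(n^{-1/2})$. Integration by parts gives
$$\Big|\int\varphi\,d(F_n-F)\Big|\le o(n^{-1/2})\,\mathrm{TV}(\varphi)\tag{6}$$
for any continuous $\varphi$ that vanishes outside an interval of length $2h$.

Thus $c\le\hat f\le C$ on $[0,1]$, and $\hat f=f+O(h)+o(n^{-1/2}/h)$ on $[h,1-h]$. The count bound follows from the first property. The rest of (a) follows from the definition of $w_x$, since the operator norm is bounded by the largest absolute row or column sum.

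For (b), apply (6) to $K_h(x-\cdot)\{g-g(x)\}$, whose total variation is bounded. Taylor's formula and $h^3=o(n^{-1/2})$ give the expansion of $w_x^T\mathbf g$. Only $O(nh)$ design points lie within $h$ of the boundary, so $\|\tilde{\mathbf g}\|^2\le C(nh^4+1+nh^3)$.

Apply the same argument to $e^T\eta$ for all unit vectors $e$. It bounds the rows of $\tilde{\mathbf M}$ by $CL_n(h^2+n^{-1/2})$ in the interior and by $CL_nh$ near the boundary. This gives the bound on $\|\tilde{\mathbf M}\|$.

Now let $T_i\in[2h,1-2h]$. Then $\tilde{\mathbf g}_j=-\mathcal D(T_i)+o(n^{-1/2})$ whenever $|T_j-T_i|\le h$. Also $\sum_jW_{ji}=1+O(h)+o(n^{-1/2}/h)$. Hence $b_i=\tilde{\mathbf g}_i-\sum_jW_{ji}\tilde{\mathbf g}_j=o(n^{-1/2})$.

For (c), the norm limit follows from $\|F_n-F\|_\infty=o(h)$. By (6), the $i$th entries of $n\ell f(t)W[\varphi]$ and $n\ell f(t)W^T[\varphi]$ equal $\mathsf K\varphi\{(T_i-t)/\ell\}+o(1)$. Only $O(n\ell)$ of these entries are nonzero. □

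Let $P=\mathbf US^{-1}\mathbf U^T$. For an event $\Omega_n$ and a random vector $Z$, write
$$\|Z\|_*=\{E(\|Z\|^21_{\Omega_n}\mid\mathbf T)\}^{1/2}.$$
The next lemma is a bound of isotropic type. Sharper bounds are known for matrices with independent entries and higher moments [5]. We combine the standard leave-one-out method with Richardson extrapolation of ridge inverses. As a result, the eigenvalue bound is needed only with probability tending to one.

**Lemma A.2.** *There are a $\mathbf T$-measurable matrix $\Lambda=\mathrm{diag}(\kappa_i)$ and $(\mathbf X,\mathbf T)$-measurable events $\Omega_n$, with $\Pr(\Omega_n)\to1$, on which $\lambda_{\min}(S)\ge c_0n$ and*
$$\max_i\Big|\kappa_i-\frac{\gamma_n(T_i)}{1+\gamma_n(T_i)}\Big|=o(1).\tag{7}$$
*With $\Delta=P-\Lambda$, all $\mathbf T$-measurable $a,a'\in\mathbb R^n$ and $e\in\mathbb R^p$ satisfy*
$$\|a^T\Delta a'\|_*\le Cr_n\|a\|\|a'\|,\tag{8}$$
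$$\|e^TS^{-1}\mathbf U^Ta\|_*\le Cr_nn^{-1/2}\|e\|\|a\|,\tag{9}$$
$$\big\|\,\|Pa\|_\infty\big\|_*\le C\|a\|_\infty+o(\|a\|).\tag{10}$$

*Proof.* All expectations are conditional on $\mathbf T$. The symbols $E_i$ and $\mathrm{Var}_i$ refer to integration over $U_i$ only. Let $\tau=n^{-1/40}$, so that $r_n=n^{-1/2}\tau^{-2}$. For $\lambda\in\{n\tau,2n\tau,\dots,40n\tau\}$, define
$$R=(S+\lambda I)^{-1},\qquad R_i=(S-U_iU_i^T+\lambda I)^{-1},\qquad P_\lambda=\mathbf UR\mathbf U^T,$$
$$q_i=U_i^TR_iU_i,\qquad \theta_i(a)=R_i\sum_{j\ne i}a_jU_j .$$
Then $\|R_i\|\le(n\tau)^{-1}$ and $\|\theta_i(a)\|\le(n\tau)^{-1/2}\|a\|$. By Assumption 4, for $\theta$ not depending on $U_i$,
$$\mathrm{Var}_i\,q_i\le\frac C{n\tau^2},\qquad E_i(U_i^T\theta)^4\le C\|\theta\|^4,\qquad \Big|E_i\frac{U_i^T\theta}{1+q_i}\Big|\le\frac{C\|\theta\|}{\sqrt n\,\tau}.\tag{11}$$
The last bound uses $E_iU_i=0$ and the first bound.

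Put $d_i(a)=a_i-U_i^T\theta_i(a)$. The Sherman–Morrison formula gives $RU_i=R_iU_i/(1+q_i)$ and
$$R\mathbf U^Ta=\theta_i(a)+\frac{R_iU_i\,d_i(a)}{1+q_i},\qquad \{(I-P_\lambda)a\}_i=\frac{d_i(a)}{1+q_i},\tag{12}$$
$$a^T(I-P_\lambda)a'=\frac{d_i(a)d_i(a')}{1+q_i}+\text{a term not involving }U_i .\tag{13}$$

*Variances.* The Efron–Stein inequality [6] bounds the variance of a function of independent variables by $\sum_iE\,\mathrm{Var}_i$ of that function. By (11) and (13),
$$\mathrm{Var}(a^TP_\lambda a')\le C\sum_i\Big\{\frac{a_i^2a_i'^2}{n\tau^2}+\frac{a_i^2\|a'\|^2+a_i'^2\|a\|^2}{n\tau}+\frac{\|a\|^2\|a'\|^2}{n^2\tau^2}\Big\}\le\frac{C\|a\|^2\|a'\|^2}{n\tau^2}.$$
By (11) and (12),
$$\mathrm{Var}(e^TR\mathbf U^Ta)\le\frac{C\|e\|^2}{n^2\tau^2}\sum_i\Big(a_i^2+\frac{\|a\|^2}{n\tau}\Big)\le\frac{C\|e\|^2\|a\|^2}{n^2\tau^3}.$$

*Means.* The matrix $R_i-R$ has rank at most one and norm at most $(n\tau)^{-1}$. Changing one row of $\mathbf U$ therefore changes $\mathrm{tr}\{\Sigma(x)R\}$ by at most $C/(n\tau)$. By the bounded differences inequality [6], this trace is sub-Gaussian about its mean $\gamma^\lambda(x)$, with variance factor $C/(n\tau^2)$.

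Since $E_iq_i=\mathrm{tr}\{\Sigma(T_i)R_i\}$, it follows that $E|q_i-\gamma^\lambda(T_i)|\le C/(\sqrt n\tau)$. Let $\Lambda_\lambda$ be diagonal with entries $\gamma^\lambda(T_i)/\{1+\gamma^\lambda(T_i)\}$. Then (11) and (12) give
$$|E\{(P_\lambda-\Lambda_\lambda)a\}_i|\le\frac{C|a_i|}{\sqrt n\tau}+\frac{C\|a\|}{n\tau^{3/2}},\qquad |E\,e^TR\mathbf U^Ta|\le\frac{C\|e\|}{n^{3/2}\tau^2}\sum_i|a_i| .$$
Together with the variance bounds, these prove (8) and (9) with $(P_\lambda,\Lambda_\lambda,R)$ in place of $(P,\Lambda,S^{-1})$.

By (12), $|(P_\lambda a)_i|\le|a_i|+|U_i^T\theta_i(a)|$. Also $E\sum_i|U_i^T\theta_i(a)|^4\le C\|a\|^4/(n\tau^2)$. This proves (10) for $P_\lambda$.

*Removing the ridge.* Let $c_j=(-1)^{j-1}\binom{40}j$, so that $\sum_{j=1}^{40}c_j=1$. For $x\ge c_0n$,
$$0\le\frac1x-\sum_{j=1}^{40}\frac{c_j}{x+jn\tau}=\frac{40!\,(n\tau)^{40}}{\prod_{j=0}^{40}(x+jn\tau)}\le\frac C{nx}.$$
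Suppose that $\lambda_{\min}(S)\ge c_0n$. Then $P$ and $S^{-1}\mathbf U^T$ differ from the corresponding combinations of ridge matrices by $O(n^{-1})$ and $O(n^{-3/2})$ in norm. With $\Lambda=\sum_jc_j\Lambda_{jn\tau}$, this proves (8)–(10).

On the same event, $|\mathrm{tr}\{\Sigma(x)R\}-\gamma_n(x)|\le C\tau$. The sub-Gaussian bound and a union bound over $i$ and $\lambda$ now give (7) with probability tending to one. □

Summing (8) over the rows of a $\mathbf T$-measurable matrix $D$ gives
$$\|D\Delta a\|_*\le Cr_n\|D\|_F\|a\|,\tag{14}$$
and (9) extends in the same way.

On $\Omega_n$ we have $0\le\gamma_n\le C_0/c_0$. We may therefore shrink $\mathcal T_n$ so that $-o(1)\le\kappa_i\le1-c$ for all $i$ on it, and we take $\Omega_n\subset\mathcal T_n$. Shrinking $\Omega_n$ preserves (8)–(10). Since $\mathrm{tr}\,P=p$, (8) also shows that $p/n$ stays away from one.

Define
$$G=\mathbf U^TA\mathbf U,\qquad H=\mathbf UG^{-1}\mathbf U^T,\qquad J=[\sqrt h,1-\sqrt h].$$
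We say that $w$ is *supported in $J$* if $w_i=0$ whenever $T_i\notin J$.

**Lemma A.3.** *After shrinking $\Omega_n$, the following hold on it.*

*(a) $G\succeq cS$, and hence $\|H\|\le C$.*

*(b) $\|(I-B\Lambda)^{-1}\|\le C$.*

*(c) Put $w^\circ=(I-B\Lambda)^{-1}w$. If $w$ is supported in $J$, then $|b^T\Lambda w^\circ|=o(\|w\|)$.*

*Proof.* (a) Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue above $1/2$. Its rank is at most $4\|B\|_F^2\le C/h$, and $A\succeq(I-\Pi)/2$. By (8), $\|\Pi\Delta\Pi\|_F=O_p(r_n/h)=o_p(1)$. So, with probability tending to one, $\|P\Pi P\|=\|\Pi P\Pi\|\le1-c$. Then $G\succeq\mathbf U^T(I-\Pi)\mathbf U/2\succeq cS/2$.

(b) First suppose that all $\kappa_i\ge0$, and put $\Gamma=\Lambda(I-\Lambda)^{-1}$. Then $I-\Lambda B=(I-\Lambda)(I+\Gamma A)$ and
$$(I+\Gamma A)^{-1}=I-\Gamma^{1/2}(I+\Gamma^{1/2}A\Gamma^{1/2})^{-1}\Gamma^{1/2}A .$$
This matrix is bounded because $A\succeq0$. Transposing proves (b) in this case. The general case is a perturbation of norm $o(1)$.

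(c) We use the exponential decay of inverses of band matrices (compare [8]). Let $D$ be diagonal with entries $\exp\{\vartheta\,\mathrm{dist}(T_i,J)/h\}$, where $0<\vartheta\le1$. The entries of $DB\Lambda D^{-1}-B\Lambda$ are bounded by $C\vartheta|B_{ij}|$, so its norm is at most $C\vartheta$. For a small fixed $\vartheta$, part (b) gives $\|D(I-B\Lambda)^{-1}D^{-1}\|\le C$. Since $Dw=w$, we obtain $\|Dw^\circ\|\le C\|w\|$.

By Lemma A.1(b),
$$\|D^{-1}b\|\le o(1)+Cm_n\exp\{-\vartheta(h^{-1/2}-2)\}=o(1).$$
The Cauchy–Schwarz inequality finishes the proof. □

**Lemma A.4.** *Let $w$ be $\mathbf T$-measurable with $O(n\ell)$ nonzero entries. Then $\|\xi(w)\|_*\le Cm_n\|w\|$. If $w$ is also supported in $J$, then*
$$\|\xi(w)-\boldsymbol\epsilon^T(I-P)w^\circ\|_*=o(\|w\|),\tag{15}$$
*and in particular $\|\xi(w)\|_*\le C\|w\|$.*

*Proof.* Let $^+$ denote the Moore–Penrose inverse. On $\Omega_n$ we have $\|\tilde{\mathbf U}^+\|\le C/\sqrt n$ and $\|\tilde{\mathbf M}\|\le CL_nm_n=o(\sqrt n)$. So $\tilde{\mathbf X}$ has full rank and $\|\tilde{\mathbf X}^+\|\le C/\sqrt n$. Moreover
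$$\tilde{\mathbf X}^+-\tilde{\mathbf U}^+=-\tilde{\mathbf X}^+\tilde{\mathbf M}\tilde{\mathbf U}^++(\tilde{\mathbf X}^T\tilde{\mathbf X})^{-1}\tilde{\mathbf M}^T(I-\tilde{\mathbf U}\tilde{\mathbf U}^+)$$
has norm at most $CL_nm_n/n$.

Put $e=\mathbf M^Tw$. Then $\|e\|\le L_n\|w\|_1=o(\sqrt n\|w\|)$ by Assumption 5. Also $\|\mathbf U^Tw\|_*\le C\sqrt n\|w\|$. We have
$$\xi(w)=w^T\boldsymbol\epsilon-w^T\mathbf X\tilde{\mathbf X}^+(I-W)(\mathbf g+\boldsymbol\epsilon).$$
Replacing $\tilde{\mathbf X}^+$ by $\tilde{\mathbf U}^+$ causes an error whose $*$-norm is at most
$$C\|w\|L_nm_n^2/\sqrt n\le C\|w\|L_n\sqrt h=o(\|w\|).$$
What remains is
$$\boldsymbol\epsilon^T(I-AH)w-b^THw-e^T\tilde{\mathbf U}^+(I-W)\boldsymbol\epsilon-e^TG^{-1}\mathbf U^Tb .\tag{16}$$

The third term has $*$-norm at most $C\|e\|/\sqrt n=o(\|w\|)$. Since $S=G+\mathbf U^TB\mathbf U$, we have
$$G^{-1}\mathbf U^T=S^{-1}\mathbf U^T(I+BH),\qquad H=P+PBH=P+HBP .\tag{17}$$
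The fourth term in (16) is therefore bounded in absolute value by
$$|e^TS^{-1}\mathbf U^Tb|+C\|B\mathbf US^{-1}e\|\|b\|.$$
By (9) and (5), its $*$-norm is at most $Cr_nm_nh^{-1/2}\|e\|/\sqrt n=o(\|w\|)$. The first two terms have $*$-norm at most $Cm_n\|w\|$. This proves the first assertion.

Now let $u=(I+BH)w$. By (17), $Hw=Pu$, $(I-AH)w=(I-P)u$ and $(I+BH)(I-BP)=I$. Since $w=(I-B\Lambda)w^\circ$, we obtain
$$u-w^\circ=(I+BH)B\Delta w^\circ .$$
By (14) and (5),
$$\|u-w^\circ\|_*\le Cr_nh^{-1/2}\|w\|=o(\|w\|/m_n).$$
The first term of (16) is thus $\boldsymbol\epsilon^T(I-P)w^\circ$, up to an error of $*$-norm $o(\|w\|)$. For the second term,
$$b^THw=b^T\Lambda w^\circ+b^T\Delta w^\circ+b^TP(u-w^\circ).$$
The three summands have $*$-norm $o(\|w\|)$, by Lemma A.3(c), by (8), and by the bound on $u-w^\circ$, respectively. □

### A.3 Proof of Lemma 1

*Proof.* On $L^2(\mathbb R)$, the operator $\mathsf L=I-\kappa(2\mathsf K-\mathsf K^2)$ has Fourier multiplier
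$$\frac{1+\gamma\{1-\phi_r(\alpha\omega)\}^2}{1+\gamma}.$$
It is therefore invertible. Let $k^\circ=\mathsf L^{-1}k$ and $w=[k]$.

Let $\varphi$ be Lipschitz with compact support. Assumption 6 and (7) give $\|\Lambda[\varphi]-\kappa[\varphi]\|=o_p(v_n)$. By Lemma A.1(c),
$$\|(I-B\Lambda)[\varphi]-[\mathsf L\varphi]\|=o_p(v_n).$$
Lemma A.3(b) then gives
$$\|w^\circ-[\varphi]\|/v_n\le C\|k-\mathsf L\varphi\|_{L^2}+o_p(1)\le C\|k^\circ-\varphi\|_{L^2}+o_p(1).$$
We can take $\varphi$ arbitrarily close to $k^\circ$ in $L^2$, and $\|[\varphi]\|_\infty=O(v_n^2)$. Hence
$$\|w^\circ\|_\infty=o_p(v_n),\qquad \frac{w^{\circ T}(I-\Lambda)w^\circ}{v_n^2}\xrightarrow{P}\frac{(1-\kappa)\|k^\circ\|_{L^2}^2}{f(t)} .$$

By (8), $\|(I-P)w^\circ\|^2/v_n^2$ has the same limit. By (10), $\|(I-P)w^\circ\|_\infty=o_p(v_n)$. The Lindeberg theorem, applied conditionally on $(\mathbf X,\mathbf T)$, now shows that
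$$\boldsymbol\epsilon^T(I-P)w^\circ/v_n\xrightarrow{d}\mathcal N\big(0,\ \sigma^2(1-\kappa)\|k^\circ\|_{L^2}^2/f(t)\big).$$
The lemma follows from (15), Parseval's identity and $1-\kappa=1/(1+\gamma)$. □

### A.4 Proof of Theorem 3.1

*Proof.* **Step 1: reduction.** Near $g(t)$, the inverse $g^{-1}$ is twice continuously differentiable, and
$$\Psi_g(y)=E_V\,g^{-1}(y-h_dV).$$
Since $EV=0$, the number $y_0=Q(g)$ equals $g(t)+O(h_d^2)$. Also $|g_N(t)-y_0|\le C/N$. By Assumption 2,
$$|g(x)-g(x')|\ge c|x-x'|\quad\text{for all }x\in[0,1]\text{ and all }x'\text{ near }t.\tag{18}$$

Put $\zeta(x)=\hat g(x_N)-g(x)-\mathcal D(t)$, so that $\hat g_I(t)=Q(g+\zeta)+\mathcal D(t)$. Let $J'=[2\sqrt h,1-2\sqrt h]$. Note that $\hat g(x)=w_x^T\mathbf g+\xi(w_x)$ and $\|w_{x_N}-w_x\|=o(n^{-1/2})$. Lemmas A.1 and A.4 give
$$\|\zeta(x)-\xi(w_x)\|_*\le Ch^2|x-t|+o(n^{-1/2}),\qquad \|\zeta(x)\|_*\le Cs_n\qquad(x\in J').\tag{19}$$
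For $x\notin J'$ they give $\|\zeta(x)\|_*\le C(s_n+h)$.

Fix $z\in\mathbb R$. Put $y=y_0+zv_n$ and $x_V=g^{-1}(y-h_dV)$, so that $|x_V-t|\le C\ell$.

**Step 2: linearization.** We show that
$$\Psi_{g+\zeta}(y)=\Psi_g(y)-E_V\{\zeta(x_V)/g'(x_V)\}+o_p(v_n).\tag{20}$$
Expectations over the data are taken on $\Omega_n$, given $\mathbf T$.

A point $x\notin J'$ contributes to $\Psi_{g+\zeta}(y)-\Psi_g(y)$ only if $|\zeta(x)|\ge c$. The set of such points has expected measure at most $C\sqrt h(s_n^2+h^2)=o(v_n)$. For the integral over $J'$, it suffices to treat separately the indices $n$ with $h_d\ge h$ and those with $h_d<h$.

*Case $h_d\ge h$.* For all real $u$ and $\delta$,
$$|\psi(u-\delta)-\psi(u)+\psi'(u)\delta|\le\frac{C\delta^2}{h_d^2+u^2}.$$
For $|u|\le2h_d$ this is Taylor's formula. For $|u|>2h_d$, the left side is at most one and vanishes unless $|\delta|>|u|/2$.

Take $u=y-g(x)$ and $\delta=\zeta(x)$, and integrate over $J'$. By (18) and (19), the remainder has expectation at most
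$$Cs_n^2/h_d\le Cv_n(nh^2\ell)^{-1/2}=o(v_n).$$
A change of variables identifies the linear term with the one in (20).

*Case $h_d<h$.* Here $s_n\asymp v_n$ and $s_n=o(h)$. The integral over $J'$ is the average over $V$ of
$$I(x')=\int_{J'}\big[1\{g(x)+\zeta(x)\le g(x')\}-1\{x\le x'\}\big]dx,\qquad x'=x_V .$$
Fix $M>0$. By (18), (19) and Chebyshev's inequality, the region $|x-x'|>Ms_n$ contributes at most $Cs_n/M$ in expected absolute value.

Let $\mathrm{osc}=\sup_{|x-x'|\le Ms_n}|\zeta(x)-\zeta(x')|$. By Lemma A.1(b),
$$\mathrm{osc}\le o(s_n)+\int_{|u-x'|\le Ms_n+1/N}|\xi(\partial_uw_u)|\,du .$$
Lemmas A.4 and A.1(a) give $\|\mathrm{osc}\|_*\le o(s_n)+C(Ms_n+1/N)s_n/h=o(s_n)$.

The contribution of the region $|x-x'|\le Ms_n$ is within $C(\mathrm{osc}+M^2s_n^2)$ of
$$\int_{-Ms_n}^{Ms_n}\big[1\{g'(x')u+\zeta(x')\le0\}-1\{u\le0\}\big]du .$$
This integral equals $-\zeta(x')/g'(x')$, truncated to $[-Ms_n,Ms_n]$. By (19), the truncation error has expectation at most $Cs_n/M$.

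Letting $n\to\infty$ and then $M\to\infty$, we find that $I(x')+\zeta(x')/g'(x')$ has expected absolute value $o(s_n)$, uniformly in $V$. This proves (20).

**Step 3: the linear term.** Since $nh^4\ell^3\le n\ell^7\to0$, we have $h^2\ell=o(v_n)$. By (19),
$$E_V\frac{\zeta(x_V)}{g'(x_V)}=\frac{\xi(\bar w)}{g'(t)}+o_p(v_n),\qquad \bar w=E_V\Big\{\frac{g'(t)}{g'(x_V)}\,w_{x_V}\Big\}.$$
Let $V_r$ have density $K_r$ and be independent of $V$. Let $k$ be the density of $\alpha V_r+(1-\alpha)V/g'(t)$. It is Lipschitz with compact support, and
$$\phi_k(\omega)=\phi_r(\alpha\omega)\,\phi_d\{(1-\alpha)\omega/g'(t)\}.$$
On $\mathcal T_n$, uniformly in $i$,
$$n\ell f(t)\bar w_i=\{1+o(1)\}\,\ell\,E_VK_h(x_V-T_i)=k\{(T_i-t)/\ell\}+o(1).$$
If $\alpha>0$, the last equality holds because $K_r$ is Lipschitz and $(x_V-t)/\ell\to-(1-\alpha)V/g'(t)$ uniformly in $V$. If $\alpha=0$, it holds because the density of $(x_V-t)/\ell$ converges uniformly to $k$ and $h/\ell\to0$.

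Both $\bar w_i$ and $[k]_i$ vanish unless $|T_i-t|\le C\ell$. Hence $\|\bar w-[k]\|=o(v_n)$, and Lemma A.4 gives $\xi(\bar w)=\xi([k])+o_p(v_n)$.

Finally, $\Psi_g(y)=t+zv_n/g'(t)+o(v_n)$. By (20),
$$\Pr\{\hat g_I(t)\le y_0+\mathcal D(t)+zv_n\}=\Pr\{\Psi_{g+\zeta}(y)\ge t\}=\Pr\{\xi([k])/v_n\le z+o_p(1)\}.$$
Lemma 1 and $g_N(t)-y_0=o(v_n)$ complete the proof. □

### A.5 Proof of Theorem 3.2

*Proof.* The projection onto the columns of $\tilde{\mathbf U}$ is $(I-W)H(I-W)^T$. On $\Omega_n$, it differs from $\tilde P$ in norm by at most
$$\|\tilde{\mathbf M}\|(\|\tilde{\mathbf X}^+\|+\|\tilde{\mathbf U}^+\|)=o(1).$$
The rows of $W$ have norm $O(s_n)$, so $\tilde P_{ii}=H_{ii}+o(1)$.

Let $\iota_i$ be the $i$th unit vector. By (17),
$$|H_{ii}-P_{ii}|\le C\|BP\iota_i\|\le Cs_n+C\|B\Delta\iota_i\|.$$
Thus (8) and (14) give $\max_i\|\tilde P_{ii}-\kappa_i\|_*=o(1)$. The weights $(w_t)_i$ are nonnegative and sum to one. By (7) and Assumption 6, $\hat\kappa\to\kappa$ in probability.

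The residual vector is $(I-\tilde P)(\boldsymbol\epsilon+\tilde{\mathbf g}-W\boldsymbol\epsilon)$, and
$$\|\tilde{\mathbf g}-W\boldsymbol\epsilon\|=O_p(m_n+h^{-1/2})=o_p(\sqrt n).$$
Given the design, the off-diagonal part of $\boldsymbol\epsilon^T(I-\tilde P)\boldsymbol\epsilon$ has mean zero and variance at most $2n\sigma^4$. The diagonal part is a sum of the $\epsilon_i^2$ with weights in $[0,1]$ that total $n-p$. Truncating the $\epsilon_i^2$ at a large constant shows that it equals $(n-p)\sigma^2+o_p(n)$. Since $p/n$ stays away from one, $\check\sigma^2\to\sigma^2$ in probability.

Under the additional conditions, $\alpha=1$ and
$$g_N(t)+\mathcal D(t)-g(t)=O(h^2+1/N)=o(s_n).$$
The function $\mathcal V$ is positive and continuous, and $\hat f(t)\to f(t)$ in probability. The coverage statement follows from Theorem 3.1. □

### A.6 Proof of Theorem 3.3

*Proof.* The function $g^{(n)}$ is eventually nondecreasing because $v_n=o(\ell)$ and $g'(t)>0$. Let $\mathbf d$ have entries $g^{(n)}(T_i)-g(T_i)$. Then $\mathbf d=f(t)[\varphi]/v_n$, so $\|\mathbf d\|^2\to f(t)\int\varphi^2$ in probability.

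Give $\beta$ the prior $\mathcal N(0,\lambda I)$ under both hypotheses. Given the design, the two laws of $\mathbf Y$ are normal. They have common covariance $\sigma^2I+\lambda\mathbf X\mathbf X^T$, and their means differ by $\mathbf d$. The sum of the two error probabilities is therefore at least $2E\,\Phi(-\delta_\lambda/2)$, where
$$\delta_\lambda^2=\mathbf d^T(\sigma^2I+\lambda\mathbf X\mathbf X^T)^{-1}\mathbf d\ \downarrow\ \sigma^{-2}\min_\theta\|\mathbf d-\mathbf X\theta\|^2\qquad(\lambda\to\infty).$$

Take $\theta=S^{-1}\mathbf U^T\mathbf d$. Then $\mathbf d-\mathbf X\theta=(I-P)\mathbf d-\mathbf M\theta$. By (9) and $\|\mathbf M\|_F\le L_n\sqrt n$,
$$\|\mathbf M\theta\|_*\le CL_nr_n\|\mathbf d\|=o(1).$$
By (7), (8) and Assumption 6,
$$\|(I-P)\mathbf d\|^2\xrightarrow{P}\frac{f(t)\int\varphi^2}{1+\gamma}.$$
Let $\lambda\to\infty$ for fixed $n$, and then let $n\to\infty$. Bounded convergence gives the result. □
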